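\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\drec}{d_{\mathrm{rec}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Sampling Balanced Gibbs Measures on Sparse Random Graphs\\ up to the Reconstruction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

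\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that, with high probability over a sparse Erd\H{o}s--R\'enyi graph, approximately samples and counts its proper $q$-colorings, for every $q\ge3$ and every fixed average degree below the tree reconstruction threshold. This threshold is $(1+o_q(1))q\log q$, while earlier samplers stop at average degree about $q$. The same holds for random $k$-NAE-SAT, $k\ge3$. Both results follow from a theorem on planted factor graphs whose constraints are balanced and satisfy a primitivity condition.

For balanced models at any fixed positive temperature, such as the Potts antiferromagnet and the diluted $k$-spin glass, we show that Glauber dynamics, annealed by adding one constraint at a time, samples up to the same threshold. The main ingredient is a cavity argument showing that the autocorrelation of a spin has no plateau.
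\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This paper concerns Gibbs measures on $[q]^n$ of the form
\begin{equation}\label{eq:gibbs}
\mu_G(x)=\frac{w_G(x)}{Z_G},\qquad w_G(x)=q^{-n}\prod_{a=1}^m\psi_a(x_{\partial a}),\qquad Z_G=\sum_xw_G(x),
\end{equation}
where each of $m\approx dn/k$ constraints $\psi_a\ge0$ acts on a random $k$-tuple $\partial a$ of variables. Examples are colorings of a random graph, solutions of a random formula, and diluted spin glasses.

A basic question is for which densities $d$ one can sample from $\mu_G$ in polynomial time. The cavity method predicts that local Markov chains and simulated annealing stay in equilibrium up to the \emph{clustering}, or \emph{dynamical}, threshold, and that this is the reconstruction threshold $\drec$ of a broadcast process on a tree~\cite{MM,MS,KMRSZ}. Montanari and Semerjian~\cite{MS} showed that reconstruction forces slow relaxation. The algorithmic half of the prediction has remained open in general.

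The standard test case is coloring, where $\drec=(1+o_q(1))q\log q$~\cite{Sly,MRT}. After~\cite{DFFV,MoSl}, Efthymiou~\cite{Ef} gave a sampler up to the tree uniqueness threshold $d\approx q$, and Glauber dynamics was recently shown to reach that threshold~\cite{LY,Sch}. To our knowledge this is the best known range. For sparse max-LINSAT, Jordan, Nguyen and Zhou~\cite{JNZ} reach the dynamical threshold with a quantum algorithm, and point out the absence of a classical counterpart.

Our starting point is the work of Bandeira, El Alaoui and R\"odder~\cite{BER}. They ask whether Glauber dynamics is fast in the whole region that the statics predict, and they turn a static overlap condition into mixing by controlling every pinning of the measure. For the dense quadratic models that they study, much more is now known~\cite{PS,Li,DHMR,HLY}. For the models~\eqref{eq:gibbs}, an argument that pins all the spins is not expected to reach $\drec$ in general. Even a random pinning of a constant fraction of them is predicted to cause a glass transition at densities below $\drec$~\cite{RS,GDKZ}.

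In this work we reach $\drec$ for balanced models. We keep the plan of combining pinnings with a static condition, but we pin only boundedly many spins, and we use them to study the relaxation of local observables. This suffices for annealing.

\textbf{Organization of the Paper:} The results and the strategy are described next. Section~\ref{sec:slow} introduces a Markov chain and proves two deterministic inequalities for it. Section~\ref{sec:static} contains the static estimates. The main results are proved in Section~\ref{sec:main}, and Section~\ref{sec:open} lists further applications and questions.

\subsection{Main Results}

Fix $q,k\ge2$ and a random function $\psi:[q]^k\to[0,\infty)$ whose law has finite support and is invariant under permuting the arguments. In the instance $G(n,m)$, each of the $m$ constraints independently receives a copy of $\psi$ and a uniform tuple of distinct variables. Let
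\[
\Phi(\sigma,\tau)=q^{1-k}\sum_{\omega\in[q]^{k-2}}\psi(\sigma,\tau,\omega).
\]
We assume the following.
\begin{itemize}
\item[(A1)] Averaging $\psi$ over all arguments but one gives the constant $1$. In particular $\Phi$ is doubly stochastic.
\item[(A2)] $\EE\sum_{\sigma\in[q]^k}\psi(\sigma)\prod_ip(\sigma_i)\le1$ for every probability vector $p$ on $[q]$.
\item[(A3)] For some $r_0$, every product of $r_0$ possible values of $\Phi$ has positive entries.
\end{itemize}
We call the model \emph{balanced} if (A1) and (A2) hold; these are close to conditions in~\cite{CEJKK,CKM}. The primitivity condition (A3) is automatic if $\psi>0$. All three hold for $q$-colorings with $q\ge3$, where $\psi(\sigma,\tau)=\frac q{q-1}1\{\sigma\ne\tau\}$, and for $k$-NAE-SAT with $k\ge3$.

In the \emph{broadcast tree}, the root $o$ has a uniform spin. A variable with spin $\sigma$ has $\mathrm{Poisson}(d)$ child constraints. Each has its own copy of $\psi$ and $k-1$ new variables, whose spins have law $q^{1-k}\psi(\sigma,\cdot)$. Let $\mathrm{corr}_r(d)$ be the mean squared Euclidean distance from the uniform vector to the law of $x_o$, given the tree, its weight functions and the spins at depth $r$. It decreases in $r$ and, by thinning, increases in $d$. Set
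\[
\drec=\sup\{d:\mathrm{corr}_r(d)\to0\text{ as }r\to\infty\}.
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and fix $d<\drec$. There are a constant $C$ and a randomized algorithm with the following property. Given $G\sim G(n,m)$ with $m\le dn/k$, and $\eps\in(0,1)$, it uses $(n/\eps)^C$ arithmetic operations and returns a configuration with law $\hat\mu_G$ and a number $\hat Z$ such that
\[
\EE\big[Z_G\,\|\hat\mu_G-\mu_G\|_\TV\big]\le\eps,\qquad
\EE\big[Z_G\,1\{|\hat Z-Z_G|>\eps Z_G\}\big]\le\eps.
\]
\end{theorem}

We have $1\le\EE Z_G\le C$, and the law weighted by $Z_G$ is that of the planted instance. By Markov's inequality the guarantee passes to $G(n,m)$ itself whenever $Z_G\ge n^{-O(1)}$ with high probability. This gives our main application.

\begin{corollary}\label{cor:col}
Consider proper $q$-colorings of a uniformly random graph ($q\ge3$, $k=2$), or solutions of a random $k$-NAE-SAT formula ($k\ge3$), with $\lfloor dn/k\rfloor$ constraints and fixed $d<\drec$. For every $A>0$ there is a polynomial-time algorithm that, with probability $1-o(1)$ over the instance, samples a uniform solution within total variation distance $n^{-A}$. It also estimates the number of solutions within a factor $1\pm n^{-A}$, with failure probability at most $n^{-A}$.
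\end{corollary}

For NAE-SAT the threshold is $m/n=(1+o_k(1))2^{k-1}(\log k)/k$~\cite{MRT}.

At positive temperature we can use Glauber dynamics, which at each step resamples one uniformly chosen spin from its conditional law. \emph{Annealed Glauber dynamics} starts from a uniform configuration, adds the constraints one at a time, and makes $t$ steps after each addition.

\begin{theorem}\label{thm:glauber}
Assume (A1), (A2) and $\psi>0$, and fix $d<\drec$.
\begin{itemize}
\item[(a)] There are $C,c>0$ such that, if $m$ is Poisson with mean at most $dn/k$ and $(X_t)$ is stationary Glauber dynamics for $\mu_G$, then for all $n$ and $t$,
\[
\EE\Big[\frac{Z_G}n\sum_u\Big(\PP(X_0(u)=X_t(u)\mid G)-\sum_\sigma\mu_G(x_u=\sigma)^2\Big)\Big]\le C(1+t/n)^{-c}+Ce^{-cn}.
\]
\item[(b)] For every $A>0$ there is $C$ such that, with probability $1-o(1)$ over $G\sim G(n,m)$ with $m\le dn/k$, annealed Glauber dynamics with $t=n^C$ samples $\mu_G$ within total variation distance $n^{-A}$.
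\end{itemize}
\end{theorem}

The exponents depend on the model and on $d$, and we do not compute them. We make no claim about the mixing time from a worst-case start.

\subsection{Proof Strategy}

Adding a constraint changes the measure by a function of $k$ spins. Annealing therefore succeeds if such functions decorrelate to accuracy $n^{-A}$ in polynomial time. Let $s(T)$ measure the part of a typical spin that survives until time $T$. We rule out a \emph{plateau}, meaning a long range of times over which $s$ barely decreases. This forces polynomial decay.

On a plateau, the surviving parts of the spins nearly satisfy the linearized belief propagation equations. Below $\drec$ these have only the zero solution. The difficulty is that $s$ may be far smaller than $1/n$, so every error must be small \emph{relative to $s$}.

For this we pin a geometric number of spins, so that one more pin hardly changes the law of the instance. If a product of two or more spins had a sizeable surviving part, then non-reconstruction would imply that a few more pins increase $s$ by a constant factor. Hence these products are negligible (Lemma~\ref{lem:pin}). This is a dynamical relative of the pinning lemma of~\cite{Mon,RT,CKPZ}.

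For hard constraints we use a chain that temporarily deletes variables. It is inspired by chains on partial solutions~\cite{SJ} and by the recursions of~\cite{Wei,AJ}. Annealing without worst-case mixing has previously been analyzed through weak Poincar\'e inequalities~\cite{HMRW}.

\subsection{Notation and Definitions}

An instance $G$ may have any variable set $V$ of size $N\le n$, with $q^{-N}$ in place of $q^{-n}$ in~\eqref{eq:gibbs}. It may also contain \emph{pins}, which are factors $q1\{x_u=\sigma\}$. We write $\mu=\mu_G$. Any term that carries a zero weight is defined to be zero. The instance $G-v$ is obtained by deleting $v$ with its constraints and pins. The list $\partial v$ contains, with multiplicity, the other variables in the constraints at $v$.

For a list $U=(U_1,\dots,U_j)$ and $y\in[q]^j$, let $1_y$ be the indicator of $\{x_U=y\}$ and $\mu(y)$ its probability. Let $G^y$ be $G$ with these $j$ pins added, and $\mu_y$ its Gibbs measure. The marginal of $x_u$ is $p_u$. We encode spins by $\chi_u=e_{x_u}-\one/q\in\one^\perp$, so that $|\chi_u|\le1$. A \emph{monomial of degree $j$} is a product $\prod_{i\le j}\chi_{U_i}(\sigma_i)$. Bilinear expressions in vector-valued functions are summed over coordinates. We write $\EE_u$ for the average over $u\in V$, and $D=d(k-1)$.

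Let $\phi(x)$ be the mean weight of a random constraint at $x$. By (A2), $\phi\le1+C/N$, and by (A1) its average over $x$ is $1$. With Jensen's inequality this gives $1\le\EE Z_G\le C$. Expanding (A2) at the uniform vector gives
\begin{equation}\label{eq:neg}
\EE\Phi\preceq0\quad\text{on }\one^\perp.
\end{equation}

\section{Slow Parts of Observables}\label{sec:slow}

In this section $G$ is any instance with $Z_G>0$.

\subsection{The Stack Chain}

Fix $\gamma\in(0,1]$. For a list $U$ let $\gamma_U(v)=\gamma\,(\#\{i:U_i=v\}+1/n)$. A \emph{state} $(v_1,\dots,v_j;x)$ consists of a stack of $j\ge0$ distinct variables and an assignment $x$ of the others. Put $G_i=G-v_1-\dots-v_i$ and, with $\partial v_i$ taken in $G_{i-1}$,
\[
\pi(v_1,\dots,v_j)=\gamma_U(v_1)\gamma_{\partial v_1}(v_2)\cdots\gamma_{\partial v_{j-1}}(v_j).
\]
The state has mass $\pi(v_1,\dots,v_j)w_{G_j}(x)$. We join $(v_1,\dots,v_{j-1};x)$ to $(v_1,\dots,v_j;x_{-v_j})$ by an edge of conductance $\pi(v_1,\dots,v_j)w_{G_{j-1}}(x)$. The \emph{stack chain} crosses an edge at a rate equal to its conductance divided by the mass of the current state. It is reversible, and each jump can be simulated in polynomial time.

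States with empty stack are configurations of $G$, and $\mu(f)$ is the mean of $f$ over them. Let $\cE_U(f)$ be $Z_G^{-1}$ times the sum over edges of conductance times squared increment of $f$. Let $f^v$ be the restriction of $f$ to stacks that begin with $v$, viewed as a function on the states of $G-v$. Then
\begin{equation}\label{eq:rec}
\cE_U(f)=\sum_v\gamma_U(v)\Big[\mu\big((f-f^v)^2\big)+\frac{Z_{G-v}}{Z_G}\,\cE^{G-v}_{\partial v}(f^v)\Big].
\end{equation}
We use three properties.
\begin{itemize}
\item[(E1)] $\cE_U$ increases with $U$. If $N\ge n/2$, then $\EE_u\cE_{U,u}(f)\le3\cE_U(f)$ for each fixed $f$.
\item[(E2)] $\mu(y)\cE_U^{G^y}\le\cE_U$ for any pinning $y$. Indeed, $j$ pins multiply $Z_G$ by $q^j\mu(y)$ and each conductance by at most $q^j$.
\item[(E3)] $\cE_U(fh)^{1/2}\le\|f\|_\infty\cE_U(h)^{1/2}+\|h\|_\infty\cE_U(f)^{1/2}$.
\end{itemize}

\subsection{Two Measures of Slowness}

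Fix a time $T>0$. For a function $g$ on configurations define the seminorm
\[
\|g\|_U^2=\sup_f\big[2\Cov(f,g)-Q_U(f)\big],\qquad Q_U(f)=\mu(f^2)+T\cE_U(f),
\]
where $f$ ranges over functions on states. Let $P_U$ be the kernel that runs the chain until it has spent an exponential time of mean $T$ with empty stack. It is self-adjoint in $L^2(\mu)$. Let $f=P_U(g-\mu(g))$, set to zero on unreachable states. The equation for the stopped chain reads
\begin{equation}\label{eq:res}
\Cov(h,g)=\mu(hf)+T\cE_U(h,f)\quad\text{for all }h.
\end{equation}
Thus $f$ attains the supremum, $\mu(f)=0$, $Q_U(f)=\|g\|_U^2$, and $|\Cov(h,g)|\le\|g\|_UQ_U(h)^{1/2}$.

With hard constraints we also need a version that is sensitive to rare events. For $g\ge0$ let
\[
H_U(g)=\sup_{|f|\le1}\big[2\Cov(f,g)-Q_U^g(f)\big],\qquad Q_U^g(f)=\mu(g)\mu(f^2)+T\cE_U(f).
\]
Both quantities decrease in $U$ and in $T$. For $0\le g\le1$ the definitions give
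\begin{equation}\label{eq:comp}
\|g\|_U^2\le H_U(g)\le\min\{4\mu(g),\ \|g\|_U^2/\mu(g)\}.
\end{equation}
A maximizer cannot be improved by shrinking it, so it satisfies $Q^g_U(f)\le H_U(g)$. Substituting $f/K$ for $f$ gives the \emph{scaling rule}: if $K\ge1$ and $2\Cov(f,g)\le R+KQ_U^g(f)$ for all $|f|\le1$, then $H_U(g)\le KR$. Testing with $\pm f^2$ gives, for $|f|\le1$,
\begin{equation}\label{eq:sq}
|\mu(gf^2)-\mu(g)\mu(f^2)|\le\tfrac12H_U(g)+\tfrac12\mu(g)\mu(f^2)+2T\cE_U(f).
\end{equation}

Define $I(U)=\sum_yH_U(1_y)$ and $I(u\mid U)=\sum_y\mu(y)I^{G^y}(u)$. Let $g$ be a function of $x_U$, where $U$ has length $j$, with $|g|\le L$ and $L\ge1$. Expanding $g$ in the $1_y$ gives
\begin{equation}\label{eq:fn}
\|g\|_U^2\le q^jL^2I(U),\qquad\text{and}\qquad H_U(g)\le q^jL^2I(U)\ \text{ if }g\ge0.
\end{equation}

\begin{lemma}\label{lem:chain}
$I(U,u)\le4I(u\mid U)+6I(U)$.
\end{lemma}

\begin{proof}
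Let $g=1\{x_u=\sigma\}$, $p=\mu_y(g)$, $\cE=\cE_{U,u}$ and $|f|\le1$. Then
\[
\Cov(f,1_yg)=\mu(y)\Cov_y(f,g)+p\,\Cov(f,1_y).
\]
By the definition of $H$ and (E2), twice this is at most
\[
\mu(y)H_u^{G^y}(g)+p\,\mu(1_yf^2)+pH_U(1_y)+p\,\mu(y)\mu(f^2)+2T\cE(f).
\]
By~\eqref{eq:sq} for $1_y$, this is at most $\mu(y)H^{G^y}_u(g)+\frac32pH_U(1_y)+4Q_{U,u}^{1_yg}(f)$. Apply the scaling rule and sum over $y$ and $\sigma$.
\end{proof}

Next let $v$ be an unpinned variable with $\partial v=(U_1,\dots,U_j)$. Primes refer to $G'=G-v$, with the list $\partial v$ unless another is shown, and $f'=f^v$. Let $U_0$ be an additional uniform variable of $G'$. Order each constraint at $v$ so that $v$ comes first, and set
\[
\Lambda_\sigma(x)=\frac1q\prod_{a\ni v}\psi_a(\sigma,x_{\partial a\setminus v}),\qquad\Lambda[g]=\sum_\sigma\Lambda_\sigma\,g(\sigma,\cdot),\qquad z=\mu'(\Lambda[1])=\frac{Z_G}{Z_{G'}}.
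\]
Then
\begin{equation}\label{eq:bayes}
z\mu(g)=\mu'(\Lambda[g]),\qquad z\,\Cov(f',g)=\Cov'\big(f',\Lambda[g]-\mu(g)\Lambda[1]\big).
\end{equation}
For $i\ge1$ let $\Phi_i$ be the matrix $\Phi$ between $v$ and $U_i$ in their common constraint. Expanding in the $\chi_{U_i}$ and using (A1),
\begin{equation}\label{eq:expand}
\Lambda_\sigma=\frac1q+\sum_{i=1}^j(\Phi_i\chi_{U_i})(\sigma)+(\text{monomials of degree at least }2),
\end{equation}
with coefficients of total size at most $C^j$. The linear terms cancel in $\Lambda[1]$.

\begin{lemma}\label{lem:cav}
Suppose $T\ge1$ and $N-1\ge n/2$. If $g=1\{x_v=\sigma\}$ or $g=\EE_u1\{x_u=\sigma\}$, then
\[
zH_v(g)\le C^{j+1}\big(\EE_{U_0}I'(U_0,\dots,U_j)+1/T\big).
\]
\end{lemma}

\begin{proof}
Both $\Lambda[g]$ and $\Lambda[1]$ are averages over $U_0$ of functions of $x_{U_0},\dots,x_{U_j}$ with values in $[0,C^j]$. By~\eqref{eq:fn}, (E1) and the scaling rule, $H'(\Lambda[g])$ and $H'(\Lambda[1])$ are at most $R=C^{j+1}\EE_{U_0}I'(U_0,\dots,U_j)$. For $|f|\le1$, \eqref{eq:bayes} and~\eqref{eq:sq} give
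\begin{align*}
2z\,\Cov(f',g)&\le2R+2\mu(g)z\mu'(f'^2)+2T\cE'(f'),\\
z\mu'(f'^2)&\le2z\mu(f'^2)+R+4T\cE'(f').
\end{align*}
By~\eqref{eq:rec}, $\mu((f-f')^2)+\cE'(f')/z\le\cE_v(f)/\gamma$. Also $2\Cov(f-f',g)\le1/T+T\mu((f-f')^2)$. Hence $2\Cov(f,g)\le4R/z+1/T+CQ^g_v(f)$. The scaling rule and $z\le C^j$ finish the proof.
\end{proof}

\section{Consequences of Non-Reconstruction}\label{sec:static}

From now on $d<\drec$.

\subsection{Linear Stability}

The map $\cK(X)=\EE[\Phi X\Phi^\top]$ on operators on $\one^\perp$ is self-adjoint, since $\Phi^\top$ has the law of $\Phi$. Let $\lambda$ be its spectral radius. The next lemma is the Kesten--Stigum bound~\cite{KS} in our setting.

\begin{lemma}\label{lem:ks}
We have $D\lambda<1$. There are $\rho<1$ and an invertible operator $M$ on $\one^\perp$ such that $D\,\EE|M\Phi w|^2\le\rho|Mw|^2$ for all $w\in\one^\perp$.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that $D\lambda>1$ implies reconstruction. By the Perron--Frobenius theorem for completely positive maps, $\cK(X)=\lambda X$ for some nonzero $X\succeq0$. On the broadcast tree let $W_0=X\chi_o$ and $W_{r+1}=(D\lambda)^{-1}\sum_i\Phi_iW_r^{(i)}$, summing over the subtrees of the children of $o$. By induction $\EE[W_r\mid x_o]=X\chi_o$.

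Conditioning on the first generation shows that $\Sigma_r=\EE W_rW_r^\top$ satisfies $\Sigma_{r+1}\preceq\cK(\Sigma_r)/(D\lambda^2)+\Sigma_1$. Since $\Sigma_1\preceq CX$ and $D\lambda>1$, the $\Sigma_r$ are bounded. Now $W_r$ is a function of the tree and the spins at depth $r$, and $\EE[W_r\cdot\chi_o]=\mathrm{tr}(X)/q>0$. So $\mathrm{corr}_r\not\to0$.

For the second claim take $M^2=\sum_{r\ge0}(D\cK)^r(\mathrm{Id})$, which satisfies $D\cK(M^2)=M^2-\mathrm{Id}$.
\end{proof}

\subsection{Typical Boundary Conditions}

Fix $\eta\in(0,1/2)$ and $d'\le d$, and draw $G$ as follows. Choose $N\in\{\lceil n/2\rceil,\dots,n\}$ with probability proportional to $(1-\eta)^{n-N}$. Give each ordered $k$-tuple of distinct variables a Poisson number of constraints, with mean $d'/(kn^{k-1})$. Finally, with probability $\eta(1-\eta)^t$, add $t$ pins with independent uniform positions and values. Write
\[
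\av F=\EE[Z_GF],
\]
so that $\av1\le C$. Inside the brackets, $u,v,U_1,\dots$ are independent uniform variables unless they have been defined otherwise. For $F\ge0$ and $U$ of length $j$, the geometric law gives
\begin{equation}\label{eq:pin}
\Big\langle\sum_y\mu(y)F(G^y)\Big\rangle\le(1-\eta)^{-j}\av F.
\end{equation}

Let $\cA$ be the event that $v$ is unpinned and $N>\lceil n/2\rceil$. Put $\av F'=\EE[1_\cA Z_{G'}F]$, so that $\av{1_\cA F}=\av{zF}'$. Given $\cA$ and $G'$, the constraints at $v$ are independent, and their number is Poisson with mean at most $d$. Allowing repeated variables within these constraints, and shifting $N$ by one, gives the following.
\begin{itemize}
\item[(C)] At the cost of a factor $1+2\eta+C/n$, we may bound $\av F'$ for $F\ge0$ by drawing $G'$ from the ensemble above, with weight $Z_{G'}$, and taking the entries of $\partial v$ independent and uniform.
\end{itemize}
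Constants with a subscript $\eta$ may depend on $\eta$. No constant depends on $d'$, $n$ or $T$.

\begin{lemma}\label{lem:static}
There are $C_\eta\ge1$, $c_\eta>0$, $n_\eta$, and sets $B_u\subseteq V$ determined by $G$, such that $b_u=\mu(\chi_u\mid x_{V\setminus B_u})$ and $\eps_n=e^{-c_\eta n}$ satisfy the following for $n\ge n_\eta$.
\begin{itemize}
\item[(i)] Each variable lies in at most $C_\eta$ of the $B_u$, and each $b_u$ depends on at most $C_\eta$ spins.
\item[(ii)] $\mu(\Var(f\mid x_{V\setminus B_u}))\le C_\eta\cE_u(f)$ for all $f$.
\item[(iii)] The set $\cX=\{x:\EE_u|b_u(x)|^2>\eta\}$ has $\av{\mu(\cX)}\le\eps_n^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $r$ with $\mathrm{corr}_r(d)<\eta/8$. Choose $\Delta$ so that, with probability at least $1-\eta/8$, all degrees up to depth $r$ in the broadcast tree are at most $\Delta$. Let $B_u$ be the set of variables at distance less than $r$ from $u$, provided that they are unpinned, have degree at most $\Delta$, and their constraints form a tree. Otherwise let $B_u=\emptyset$. This gives (i).

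For (ii), fix the spins outside $B_u$ and take two assignments of $B_u$ with positive weight. To move from the first to the second, push $u$ on the stack, recursively change the subtree of each child of $u$ in $B_u$, and pop $u$ with its new value. Deleting $u$ disconnects these subtrees, so every state visited has positive mass. The path has bounded length, and its conductances are at least $C_\eta^{-1}$ times the weight of either endpoint. Different outside spins use disjoint edges. Cauchy--Schwarz along the paths proves (ii).

For (iii), first ignore the pins. Under the weight $w_G(x)$, each $x$ has total mass at most $Cq^{-N}$. Given $x$, the constraints form a Poisson process with intensity tilted by $\psi_a(x)$. Outside a set of exponentially small mass, the empirical law of $x$ is within any prescribed distance of uniform. The neighborhood of a uniform $u$ is then close in total variation to a broadcast tree of density at most $d$, so $\EE_u|b_u|^2$ has conditional mean at most $\eta/3$.

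Adding a constraint or a pin changes $b_u$ only if it meets $B_u$. By (i) it changes $\sum_u|b_u|^2$ by at most $kC_\eta$. The bounded differences inequality for Poisson processes gives $\EE_u|b_u|^2\le\eta/2$ outside exponentially small mass. The pins add at most $kC_\eta t/N$, which exceeds $\eta/2$ with exponentially small probability.
\end{proof}

Call $G$ \emph{good} if $\mu(\cX)\le\eps_n^2$, it has at most $\eta n$ pins, and $N>\lceil n/2\rceil$. After adjusting $c_\eta$ and $n_\eta$ we have $\av{1\{G\text{ not good}\}}\le C\eps_n$, and $\eps_n,C_\eta/n\le\eta$.

\begin{corollary}\label{cor:unif}
Let $G$ be good, and let $A$ be an event determined by at most $j$ spins with $\mu(A)\ge\eps_n$. On average over $U\in V^j$, the law of $x_U$ under $\nu=\mu(\cdot\mid A)$ is within total variation distance $Cj^2\sqrt\eta$ of uniform.
\end{corollary}

\begin{proof}
We have $\nu(\chi_{U_i}\mid x_{U_1},\dots,x_{U_{i-1}})=\nu(b_{U_i}\mid x_{U_1},\dots,x_{U_{i-1}})$ unless $B_{U_i}$ contains one of the at most $2j$ conditioned variables. That has probability at most $4j\eta$. Also $\nu(\EE_u|b_u|^2)\le2\eta$. Sum over $i$.
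\end{proof}

\section{Proof of the Main Results}\label{sec:main}

\subsection{Absence of Plateaus}

Define the bounded, nonincreasing functions
\[
s_1(T)=\av{\|\chi_u\|_u^2},\qquad s_2(T)=\av{I(u)},\qquad s=s_1+s_2.
\]

\begin{proposition}\label{prop:decay}
For each $\gamma$ there are $\eta,c,C>0$ such that $s(T)\le C(T^{-c}+e^{-cn})$ for all $n$, all $T\ge1$ and all $d'\le d$.
\end{proposition}

Call $(n,d',T)$ an \emph{$\eta$-plateau} if $n\ge n_\eta$, $T\ge1$ and
\begin{equation}\label{eq:plateau}
s(\eta T)\le(1+\eta)s(T),\qquad C_\eta/T+\eps_n\le\eta\,s(T).
\end{equation}
If some $\eta$ has no plateau, then $s(T)\le\max\{s(\eta T)/(1+\eta),\,(C_\eta/T+\eps_n)/\eta\}$ for $n\ge n_\eta$, and iterating proves the proposition.

Suppose instead that there are plateaus along a sequence $\eta\to0$. In the rest of this subsection $s=s(T)$, asymptotic notation refers to this sequence, and $C$ does not depend on $\eta$. We will show that $s=o(s)$, a contradiction. Instances that are not good contribute $o(s)$ to the bracket of any bounded quantity, and we discard them without comment. By monotonicity, $s_i(\eta T)\le s_i(T)+o(s)$ for $i=1,2$.

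\begin{lemma}\label{lem:pin}
For $U=(U_1,\dots,U_j)$ we have $\av{I(U)}\le C^js$. Moreover, for each fixed $j$:
\begin{itemize}
\item[(a)] $\av{\big(I(U)-6^j\sum_iI(U_i)\big)_+}=o(s)$;
\item[(b)] if $j\ge2$, every monomial $g$ of degree $j$ on $U$ has $\av{\|g\|_U^2}=o(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:chain} gives $I(U)\le6^j\sum_iI(U_i\mid U_1,\dots,U_{i-1})$. The first claim follows from~\eqref{eq:pin}.

(a) Let $Y=I_{\eta T}(u\mid U)-I(u)$, where the first term is evaluated at time $\eta T$. It suffices to prove $\av{Y_+}=o(s)$. By~\eqref{eq:pin} and~\eqref{eq:plateau} we have $\av Y\le o(s)$, so it suffices to prove $\av{Y_-}=o(s)$. We treat each term $g=1\{x_u=\sigma\}$ of $I(u)$ separately.

If $\mu(g)<\eps_n$, this term is at most $4\eps_n$. Otherwise, by Corollary~\ref{cor:unif}, all but an $o(1)$ fraction of the lists $U$ satisfy $\mu_y(g)=(1+o(1))\mu(g)$ for every $y$. The remaining lists cost $o(1)H_u(g)$. For the typical lists, use the maximizer $f$ of $H_u(g)$ as a test function in each $G^y$. By (E2) and the law of total covariance, the pinned term is at least
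\[
2\Cov(f,g)-2\sum_y(\mu_y(g)-\mu(g))\Cov(f,1_y)-\sum_y\mu_y(g)\mu(1_yf^2)-q^j\eta T\cE_u(f).
\]
Since $2|\Cov(f,1_y)|\le H_U(1_y)+Q^{1_y}_U(f)$, this is at least
\[
H_u(g)-o(1)\big[I(U)+Q^g_u(f)+T\cE_U(f)\big].
\]
The last bracket has mean $O(s)$, by (E1) and $Q_u^g(f)\le H_u(g)$.

(b) Write the monomial as $gh$, where $g=\chi_u(\tau)$ and $h$ is a monomial on a nonempty list $U$. Let $f_0$ and $f_1$ be the maximizers for $A=\|g\|_u^2$ and $B=\|gh\|^2_{u,U}$. Both are bounded by $2$. By~\eqref{eq:fn}, $\av{A+B}=O(s)$, and by (E1), $\av{Q_U(f_0)}=O(s)$.

In $G^y$ use the test function $f_0+\frac12h(y)f_1$. With $F=f_0+\frac12hf_1$ and $\tilde g=\mu(g\mid x_U)$, (E2) gives
\begin{align*}
\sum_y\mu(y)\|g\|^2_{u;\,G^y,\,\eta T}&\ge2\mu(F(g-\tilde g))-\mu(F^2)-o(1)(A+B)\\
&\ge A+\tfrac34B-2\mu(F\tilde g)-\mu(hf_0f_1)-o(1)(A+B).
\end{align*}
Sum over $\tau$ and take brackets. The left side becomes at most $s_1+o(s)$, by~\eqref{eq:pin} and~\eqref{eq:plateau}, and the terms $A$ sum to $s_1$. It remains to show that $\mu(F\tilde g)$ and $\mu(hf_0f_1)$ contribute $o(s)$.

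Since $\mu(f_0)=\mu(f_1)=0$,
\[
|\mu(F\tilde g)|\le\big(Q_U(f_0)^{1/2}+B^{1/2}\big)\sum_y|\mu_y(g)|\,\|1_y\|_U.
\]
If $\mu(y)\ge\eps_n$, then $\EE_u\mu_y(g)^2=o(1)$ by Corollary~\ref{cor:unif}. Otherwise $\|1_y\|_U^2\le\eps_n$. So the last sum has mean square $o(s)$, and Cauchy--Schwarz applies.

Finally write $h=\chi_{U_1}(\sigma)h_2$. Given $G$ and $u$, the set $B_{U_1}$ contains another entry of $U$ with probability $o(1)$. This case contributes $o(s)$, because $|\mu(hf_0f_1)|\le\sqrt{AB}$. In the other case, Lemma~\ref{lem:static}(ii) gives
\[
|\mu(hf_0f_1)|\le\mu(|b_{U_1}|^2f_0^2)^{1/2}B^{1/2}+\big(C_\eta\cE_U(f_0f_1)\big)^{1/2}.
\]
As $f_0$ does not depend on $U_1$, Lemma~\ref{lem:static}(iii) gives $\av{\mu(|b_{U_1}|^2f_0^2)}\le\eta s+4\eps_n$. By (E3), the second term has mean $O((C_\eta s/T)^{1/2})=o(s)$.
\end{proof}

We now remove the uniform variable $v$, with the notation of Lemma~\ref{lem:cav}. Let $\Phi_0$ be the matrix with all entries $1/q$. Fix a good $G'$, the weight functions at $v$, and one of the variables $U_i$, $0\le i\le j$. Apply Corollary~\ref{cor:unif} to each event $\{x_{U_i}=\tau\}$ of probability at least $\eps_n$. With probability $1-o(1)$ over the other variables we get $\mu'(\Lambda_\sigma)=(\Phi_ip'_{U_i})(\sigma)+o(1)$, that is,
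\begin{equation}\label{eq:typ}
z=1+o(1),\qquad p_v=\Phi_ip'_{U_i}+o(1).
\end{equation}
Let $\cT=\cA\cap\{|z-1|\le\omega\}$, where $\omega\to0$ slowly enough that $|z-1|\le\omega$ has conditional probability $1-o(1)$ for each fixed $j$. On $\cT$, the weights in $\av\cdot$ and $\av\cdot'$ agree up to a factor $1+o(1)$.

In the sums over $j$ below, the $j$th term is at most $C^{j+1}s$ times a Poisson weight. It is therefore enough to prove each bound $o(s)$ for fixed $j$. Let $\Xi=\EE_u\chi_u$.

\begin{lemma}\label{lem:typ}
We have $\av{1_{\cT^c}I(v)}=o(s)$, $\av{1_{\cA\setminus\cT}\|\Xi\|_v^2}=o(s)$, and $s_2\le Cs_1+o(s)$.
\end{lemma}

\begin{proof}
For $g$ as in Lemma~\ref{lem:cav} and any event $\mathcal B\subseteq\cA$, that lemma, (C) and Lemma~\ref{lem:pin}(a) give
\begin{equation}\label{eq:ui}
\av{1_{\mathcal B}H_v(g)}\le\Big\langle1_{\mathcal B}\,C^{j+1}\sum_{i=0}^jI'(U_i)\Big\rangle'+o(s).
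\end{equation}
Take $\mathcal B=\cA\setminus\cT$, and condition on $U_i$ in the $i$th term. The first two claims follow from~\eqref{eq:typ} and~\eqref{eq:comp}, since $I(v)=0$ when $v$ is pinned.

Let $\mathcal P_0$ be the probability simplex and $\mathcal P_{r+1}=\bigcup_\Phi\Phi\mathcal P_r$. We claim that $\av{I(v)1\{\mathrm{dist}(p_v,\mathcal P_r)>\theta\}}=o(s)$ for all fixed $r$ and $\theta>0$. This is trivial for $r=0$. Under~\eqref{eq:typ}, $\mathrm{dist}(p_v,\mathcal P_{r+1})>\theta$ is impossible if $i=0$, and forces $\mathrm{dist}(p'_{U_i},\mathcal P_r)>\theta/2$ if $i\ge1$. So~\eqref{eq:ui} and (C) give the induction step.

By (A3), the entries of vectors in $\mathcal P_{r_0}$ are bounded below. For $p_v$ near this set, \eqref{eq:comp} gives $I(v)\le C\|\chi_v\|_v^2$.
\end{proof}

Define the slow parts of the spins, and their average, by
\[
\delta_u=P_u(\chi_u-\mu(\chi_u)),\qquad\bar\delta=\EE_u\delta_u,\qquad\ell=\mu(|\bar\delta|^2).
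\]
Write $\delta'_u,\bar\delta',\ell'$ for the same objects built from $G'$. Using $\delta_u$ as a test function at time $\eta T$ gives $s_1(\eta T)\ge s_1+(1-\eta)\av{T\cE_u(\delta_u)}$. Hence
\begin{equation}\label{eq:slow}
\av{T\cE_u(\delta_u)}=o(s).
\end{equation}
Call a uniformly bounded function $f$, depending on $(G,v)$, \emph{slow} if $\av{\mu(f^2)}=O(s)$ and $\av{T\cE_v(f)}=o(s)$. By~\eqref{eq:slow}, convexity and (E1), the coordinates of $\delta_v$ and of $\bar\delta$ are slow. Write $X\simeq Y$ if $\av{1_\cT|X-Y|}=o(s)$.

\begin{lemma}\label{lem:lin}
If $f$ is slow and $S=\sum_{i=1}^j\Phi_i\delta'_{U_i}$, then
\[
\mu(f^2)\simeq\mu'(f'^2),\qquad\Cov(f,\chi_v)\simeq\mu'(f'S),\qquad\Cov(f,\Xi)\simeq\mu'(f'\bar\delta').
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:rec}, $T\cE'(f')\simeq0$, and $\av{\mu(|f-f'|)}=O((s/T)^{1/2})=o(s)$. So we may replace $f$ by $f'$ on the left sides. By~\eqref{eq:expand} and Lemma~\ref{lem:pin}(b), $(\|\Lambda[1]\|')^2\simeq0$. On $\cT$, (E3) gives
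\[
|\mu(f'^2)-\mu'(f'^2)|=z^{-1}|\Cov'(f'^2,\Lambda[1])|\le C\|\Lambda[1]\|'\,Q'(f')^{1/2}.
\]
This implies first that $\av{1_\cT Q'(f')}=O(s)$, and then the first claim.

Now apply~\eqref{eq:bayes} to $g=\chi_v$ and to $g=\chi_{U_0}$. By Cauchy--Schwarz, (E1) and Lemma~\ref{lem:pin}(b), monomials of degree at least $2$ are negligible. The term $\chi_v/N$ of $\Xi$ contributes $O(s/n)$. Thus
\[
\Cov(f,\chi_v)\simeq\sum_{i=1}^j\Phi_i\Cov'(f',\chi_{U_i}),\qquad\Cov(f,\Xi)\simeq\EE_{U_0}\Cov'(f',\chi_{U_0}).
\]
By~\eqref{eq:res}, $\Cov'(f',\chi_{U_i})=\mu'(f'\delta'_{U_i})+T\cE'_{U_i}(f',\delta'_{U_i})$. The last terms are negligible by~\eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
We first show that $\av\ell=o(s)$. Take $f=\bar\delta$. By~\eqref{eq:res} and~\eqref{eq:slow},
\[
\av{|\ell-\Cov(f,\Xi)|}=o(s).
\]
Lemma~\ref{lem:typ} then gives $\av{1_{\cA\setminus\cT}\ell}=o(s)$. Also $\av{1_{\cA^c}\ell}=o(s)$, since a good instance has at most $\eta n$ pins. By Lemma~\ref{lem:lin}, $\mu'(|f'|^2)\simeq\ell\simeq\mu'(f'\cdot\bar\delta')$. Therefore, by (C),
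\[
\av{1_\cT\mu'(|f'-\bar\delta'|^2)}=\av{1_\cT\ell'}-\av\ell+o(s)\le o(s).
\]
Since $v$ is uniform, $\av{\Cov(f,\Xi)}=\av{\Cov(f,\chi_v)}$. Lemmas~\ref{lem:typ} and~\ref{lem:lin} now give
\[
\av\ell=\av{1_\cT\mu'(\bar\delta'\cdot S)}'+o(s)=\av{\mu'(\bar\delta'\cdot S)}'+o(s).
\]
The last step uses Cauchy--Schwarz and $\av{1_{\cT^c}\ell'}'=o(s)$, which follows from~\eqref{eq:typ}. Given $G'$, the mean of $S$ is a nonnegative multiple of $(\EE\Phi)\bar\delta'$. So the last bracket is nonpositive by~\eqref{eq:neg}, and $\av\ell=o(s)$.

Next take $f=M\delta_v$, with $M$ from Lemma~\ref{lem:ks}, and let $s_M=\av{\mu(|f|^2)}$. By~\eqref{eq:res}, \eqref{eq:slow} and the same two lemmas,
\[
s_M=\av{1_\cT\mu'(f'\cdot MS)}+o(s)\le\tfrac12s_M+\tfrac12\av{\mu'(|MS|^2)}'+o(s).
\]
Apply (C) and expand the square. The diagonal terms contribute at most $\rho s_M+o(s)$. Averaging a cross term over its two variables gives $\mu'(M\Phi_i\bar\delta'\cdot M\Phi_{i'}\bar\delta')\le C\ell'$, so the cross terms contribute $o(s)$.

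Hence $s_M=o(s)$. Then $s_1=o(s)$ by~\eqref{eq:slow}, and $s_2=o(s)$ by Lemma~\ref{lem:typ}. This is the desired contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:col}}

From now on $\eta$ is fixed, and $C$ may depend on it. We apply Proposition~\ref{prop:decay} with a density slightly larger than $d$. The event that $N=n$ and there are no pins has probability at least $\eta^2$. So if $m$ is Poisson with mean at most $dn/k$, and $U$ is a uniform list of at most $k$ distinct variables, then Lemma~\ref{lem:chain} and~\eqref{eq:pin} give
\begin{equation}\label{eq:decay}
\EE[Z_GI(U)]\le C(T^{-c}+e^{-cn}).
\end{equation}
Bounds on nonnegative quantities transfer to any fixed $m\le dn/k$ at the cost of a factor $C\sqrt n$, by conditioning a Poisson variable of mean $m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=1/(2D+2)$, and let $\mathcal C$ be the total conductance of the stack chain. In the Poisson model, for a fixed stack, the constraints deleted at different levels and the remaining instance are independent. Also $\EE\gamma_{\partial v_i}(v_{i+1})\le\gamma(D+1)/n$. Summing over stacks gives $\EE\,\mathcal C\le C\sum_j2^{-j}\le C$.

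Suppose that we hold $X\sim\mu_G$ and wish to add a constraint $a$ on $U$. Let $g=\psi_a/\max\psi_a$ and $\zeta=\mu_G(g)$. Repeat the following round: with probability $g(X)$ output $X$, and otherwise replace $X$ by a sample of $P_U(X,\cdot)$.

If a round starts from $\mu_G$, the next round starts from the measure $(1-P_Ug)\mu_G$. This is within $\|g\|_U$ of $(1-\zeta)\mu_G$ in $L^1$. Consider an ideal procedure that corrects this discrepancy after each round, by a maximal coupling. It outputs exactly $\mu_{G+a}$, after $1/\zeta$ rounds on average. It differs from the real procedure with probability at most $\|g\|_U/\zeta$.

A run of $P_U$ from $\mu_G$ spends, at each reachable state, an expected time equal to $T/Z_G$ times its mass. So it makes at most $2T\mathcal C/Z_G$ jumps on average. Abort the procedure after $T^2$ rounds and jumps in total. Since $Z_{G+a}\le C\zeta Z_G$, the total variation error of this stage satisfies
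\[
\EE[Z_{G+a}\cdot\mathrm{error}]\le C\,\EE\big[Z_G\|g\|_U+(Z_G+T\mathcal C)/T^2\big]\le C\sqrt n\,(T^{-c/2}+e^{-cn/2}),
\]
where we take $c\le1$.

Let $G(j)$ consist of the first $j$ constraints. Start from a uniform configuration and run the $m$ stages. Their errors add. Since $\phi\le1+C/n$, we have $\EE[Z_{G(m)}\mid G(j)]\le CZ_{G(j)}$. So the sum of the errors, weighted by $Z_{G(m)}$, has mean at most $Cn^{3/2}(T^{-c/2}+e^{-cn/2})$. Take $T=(n/\eps)^C$. If $\eps$ is exponentially small in $n$, use exhaustive enumeration instead.

For counting, write $Z_{G(m)}=\prod_{j<m}z_j$ with $z_j=\mu_{G(j)}(\psi_{j+1})\le C$. We have $\EE[Z_{G(m)}1\{z_j<\theta\}]\le C\theta$. So outside weight $\eps/2$, all $z_j$ are at least $\eps/(Cn)$. Each can then be estimated to relative error $\eps/(Cn)$, with failure probability $\eps/(Cn)$, from polynomially many samples of $\mu_{G(j)}$. The sampler supplies these with a correspondingly smaller error.
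\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:col}]
Coja-Oghlan, Kapetanopoulos and M\"uller~\cite{CKM} prove two facts for these models. First, $\drec$ is at most the condensation threshold. Second, below that threshold $Z_G/\EE Z_G$ converges in law to an almost surely positive limit. Hence $Z_G\ge1/n$ with probability $1-o(1)$.

Forbidding repeated constraints conditions on an event of probability bounded below, which changes the bounds of Theorem~\ref{thm:main} by a constant factor. Order the constraints at random, take $\eps=n^{-A-2}$, and apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:glauber}}

For positive weights we can bound $Z_G$ from below directly.

\begin{lemma}\label{lem:quiet}
If $\psi>0$ and $m\le dn/k$, then $Z_{G(n,m)}\ge n^{-C}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Let $Z_j$ and $\mu_j$ refer to $G(j)$. For two configurations $x,x'$, let the $q\times q$ matrix $R$ be their joint empirical law minus the uniform law. For a random constraint,
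\[
\EE[\psi_a(x)\psi_a(x')]=1+\tbinom k2q^2\,\EE\,\mathrm{tr}(R^\top\Phi R\Phi^\top)+O(|R|^3+1/n).
\]
By~\eqref{eq:neg} and the definition of $\lambda$, the expected trace is at most $\lambda|R|^2$. The fraction of pairs with a given $R$ is at most $\exp(-nq^2|R|^2/2+O(n|R|^3))$. Since $D\lambda<1$, there are $c,\theta>0$ such that
\[
\EE\big[Z_j^2\,\mu_j^{\otimes2}(e^{cn|R|^2}1\{|R|\le\theta\})\big]\le n^C.
\]

Apply Lemma~\ref{lem:static} with $4\sqrt\eta<\theta$. Each $\chi_u-b_u$ is centered and is uncorrelated with all but boundedly many of the others. Chebyshev's inequality gives $\mu_j^{\otimes2}(|R|>\theta)\le C/n+2\mu_j(\cX)$, and $\EE[Z_j\mu_j(\cX)]$ is exponentially small.

Let $Y_j=\log(1/Z_j)$ and fix $K$. By Markov's and Jensen's inequalities, with probability $1-o(1)$, every $j\le m$ with $Y_j\le K\log n$ satisfies
\begin{equation}\label{eq:overlap}
\mu_j^{\otimes2}(|R|^2)\le C(\log n+(Y_j)_+)/n,
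\end{equation}
where $C$ does not depend on $K$. Stop at the first $j$ where $Y_j>K\log n$ or~\eqref{eq:overlap} fails.

The ratio $Z_{j+1}/Z_j$ is bounded above and below. Given $G(j)$, its first two moments are $1+O(\mu_j^{\otimes2}(|R|^2)+1/n)$. So the drift and the conditional variance of $Y_{j+1}-Y_j$ are bounded by a multiple of the right side of~\eqref{eq:overlap}. By Doob's inequality, the stopped martingale part stays below $\log n$ with probability $1-o(1)$. Gr\"onwall's inequality gives $Y_j\le C'\log n$ up to the stopping time, with $C'$ independent of $K$. Take $K>C'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glauber}]
Let $\mathcal D(f)=\sum_u\mu(\Var(f\mid x_{-u}))=\mu(fLf)$, so that a Glauber step is the positive semidefinite operator $P=\mathrm{Id}-L/n$. Define $[g]_T$ like $\|g\|_U$, with $\mathcal D$ in place of $\cE_U$. Since $(1-\xi)^t\le(1+t\xi)^{-1}$ on $[0,1]$,
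\begin{equation}\label{eq:spec}
\Var(P^tg)\le\Cov(g,P^tg)\le[g]_{t/n}^2.
\end{equation}

Extend a function $f$ on configurations to all states, by giving every stacked variable the value $1$. Each edge of the stack chain then corresponds to a change of at most one spin. Because $\psi$ is bounded above and below, comparing conductances gives
\[
\cE_U(f)\le\Gamma\,\mathcal D(f),\qquad\Gamma=\sum_{j\ge1}\ \sum_{v_1,\dots,v_j}\pi(v_1,\dots,v_j)\,C^{\,j+\kappa},
\]
where $\kappa$ counts the constraints that meet the stack.

We have $Z_G\le C^\kappa Z_{G_j}$. By independence of the levels and the exponential moments of the Poisson law, $\EE[Z_G\Gamma]\le C\sum_j(C\gamma)^j$ in the Poisson model, with $C$ independent of $\gamma$. Fix $\gamma$ so that the sum converges. When $\Gamma\le T$ we have $[g]_{T^2}\le\|g\|_U$. Therefore~\eqref{eq:decay} and Markov's inequality give, for bounded functions $g$ of $x_U$,
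\[
\EE\big[Z_G[g]_{T^2}^2\big]\le C(T^{-c}+e^{-cn}).
\]
Taking $g=\chi_u$ and using~\eqref{eq:spec} proves (a).

For (b), let $\varrho=\psi_a/\mu_G(\psi_a)$, so that $\mu_G$ has density $1/\varrho$ with respect to $\mu_{G+a}$. We have $\Cov_{G+a}(f,1/\varrho)=-\Cov_G(f,\varrho)$. The two measures, and their Dirichlet forms, are comparable up to constants. Hence $[1/\varrho]_T^{G+a}\le C[\psi_a]_T^G$.

By~\eqref{eq:spec}, a stage started from $\mu_G$ has total variation error at most $C[\psi_a]^G_{t/n}$. Summing over stages as before, the error weighted by $Z_{G(m)}$ is smaller than any prescribed power of $1/n$ once $t=n^C$ with $C$ large. Lemma~\ref{lem:quiet} and Markov's inequality remove the weight.
\end{proof}

\section{Further Applications and Open Questions}\label{sec:open}

Theorem~\ref{thm:glauber} applies, for every fixed $\beta\in[0,\infty)$ and $d<\drec$, to the Erd\H{o}s--R\'enyi versions of the following models.
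\begin{itemize}
\item The Potts antiferromagnet, $\psi\propto\exp(-\beta1\{\sigma_1=\sigma_2\})$. Condition (A2) follows from $\sum_\sigma p(\sigma)^2\ge1/q$.
\item The diluted $k$-spin glass, $\psi=1+J\tanh(\beta)\sigma_1\cdots\sigma_k$, with spins $\pm1$ and a uniform sign $J$.
\item Max-LINSAT, $\psi\propto\exp(\beta1\{\sum_ic_i\sigma_i\in F+b\})$, for a fixed $F\subset\mathbb F_q$, independent uniform nonzero $c_i$, and a uniform shift $b$.
\end{itemize}
In the last two cases $\EE\psi\equiv1$, so (A2) holds with equality.

Three questions remain. The first is whether Glauber dynamics at a fixed density below $\drec$ mixes in total variation from a typical start. We control only local observables. The second is whether it can replace the stack chain for hard constraints. The third concerns models that violate (A1), such as random $k$-SAT or the diluted analogue of the model with external field in~\cite{BER}. There the belief propagation fixed point is not uniform, and $\Lambda[1]$ has linear terms that our argument does not handle.

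\end{document}
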